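# Worst-Case Approximation Error of Equation-by-Equation Variational Bayes for Structural Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) is often applied to a vector autoregression one equation at a time. Separating the equations costs nothing in a recursive system, but it causes an error when the variables are determined simultaneously. We study the Kullback–Leibler (KL) error of the best such approximation in a structural model with $M\ge2$ equations and $T\ge2$ observations. We assume that the contemporaneous matrix is constant and that shocks and priors are independent across equations. The data, lag length, priors, shock distributions and volatility processes are otherwise arbitrary. The error never exceeds $\tfrac14M(M-1)\ln T+CM^2\ln M$, where $C$ is an absolute constant. For fixed $M$ and $T\to\infty$, its supremum equals an explicit log-ratio of gamma functions up to $o(1)$, and the natural conjugate model attains this value up to $o(1)$. For Gaussian shocks and centred Gaussian priors, the same formula gives the worst case to within $O(M^3/T)$ whenever $T\ge3M$.

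## 1 Introduction

VB makes it feasible to estimate large vector autoregressions (VARs) with shrinkage priors and stochastic volatility (Chan and Yu, 2022; Gefang et al., 2023; Bernardi et al., 2024). In these models the exact posterior is hard to simulate, so the approximation is hard to check. A useful guarantee should therefore require no knowledge of the posterior.

Most theory for VB is asymptotic or imposes conditions on the process generating the data (e.g. Wang and Blei, 2019; Zhang and Gao, 2020; Frazier et al., 2023). The closest work to ours is Hajargasht (2019). He computed the finite-sample error of separating the coefficients from the precision matrix in a natural conjugate VAR, and found a KL divergence that is free of the data. His numerical results suggested that the conjugate formula also describes a non-conjugate prior. This raises a general question: can a data-free conjugate formula control the error of VB under every prior?

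For his factorization it cannot, as a short example in Section 4 shows. We prove that it can for the factorization across structural equations. Chan and Yu (2022) and Gefang et al. (2023) make that factorization exact by using a triangular system, but the results then depend on the order of the variables. Chan et al. (2024) avoid order dependence by leaving the contemporaneous matrix unrestricted. We find the largest possible cost of separating the equations in such a system. For fixed $M$ and large $T$ the answer is sharp down to its constant term, and the natural conjugate model is a worst case.

General mean-field bounds do not give this result. Those of Chatterjee and Dembo (2016) and Austin (2019) need control of the gradients of the interaction, and that of Lacker et al. (2024) needs log-concavity. Eldan (2020) obtains a logarithmic bound for quadratic interactions, but it depends on the spread of the variables. Here the interaction is $T\ln|\det A|$, which is unbounded above and below. The posterior may be multimodal, heavy-tailed or discrete.

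Section 2 fixes notation and Section 3 describes the models. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 An Overview of MFVB

Let $p$ be the posterior of $\theta=(\theta_1,\dots,\theta_M)$ and let $ML$ be the marginal likelihood. Mean-field variational Bayes (MFVB) approximates $p$ by a product $q=q_1\otimes\cdots\otimes q_M$. It maximizes the lower bound
$$\ln\underline{ML}(q)=\ln ML-KL(q\|p),\qquad KL(q\|p)=E_q\ln\frac{dq}{dp}.$$
We study the error due to the factorization itself,
$$KL^*=\inf_{q_1,\dots,q_M}KL(q_1\otimes\cdots\otimes q_M\,\|\,p).\tag{2.1}$$
The factors are unrestricted and the infimum is global. Throughout, $C$ is an absolute constant that may change from line to line.

## 3 MFVB for Structural Vector Autoregressions

Consider the system
$$a_i'y_t=b_i'x_t+\varepsilon_{it},\qquad i=1,\dots,M,\quad t=1,\dots,T.\tag{3.1}$$
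Here $x_t$ contains a constant and lags of $y_t$, and the matrix $A$ has rows $a_i'$. The block $\theta_i$ contains $a_i$, $b_i$ and all other parameters and latent variables of equation $i$.

***Arbitrary Priors.*** Suppose that the shock sequences and the priors are independent across equations. Given the initial values, the map from observations to shocks has Jacobian $|\det A|^T$. Hence
$$p(d\theta)=\frac1{ML}\,|\det A|^T\prod_{i=1}^M\ell_i(\theta_i)\,\pi_i(d\theta_i),\tag{3.2}$$
where $\ell_i$ is the density of the shocks of equation $i$, evaluated at the data, and $\pi_i$ is its prior.

We assume only that the measures $\ell_i\pi_i$ are $\sigma$-finite and that $0<ML<\infty$. This allows stochastic volatility, non-Gaussian shocks, time-varying $b_i$, hierarchical shrinkage within equations, and zero or sign restrictions on each $a_i$. The data need not come from the model. Restrictions on $A^{-1}$ generally link the rows and are not covered.

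For real $T\ge2$, define
$$\Delta(M,T)=\sup\{KL^*: p\text{ has the form (3.2)}\}.$$

***Centred Gaussian Priors.*** Let the shocks be standard normal, and let each $(a_i,b_i)$ have a centred Gaussian prior. Its covariance may be singular and may differ across equations. This is the setting of Sims and Zha (1998) and Waggoner and Zha (2003). It includes Minnesota priors, for which $E(b_i\mid a_i)$ is linear in $a_i$. Integrating out the $b_i$ gives
$$p(dA)\propto|\det A|^T\prod_{i=1}^M\mathcal N(da_i;0,V_i),\tag{3.3}$$
with positive semidefinite matrices $V_i$ that depend on the data.

***Natural Conjugate Prior.*** Take $a_i\sim\mathcal N(0,\underline S^{-1})$ and $b_i\mid a_i\sim\mathcal N(\underline\Phi a_i,\underline V)$ in every equation. For the reduced form, whose precision matrix is $A'A$, this is the normal–Wishart prior with $M$ degrees of freedom. All the $V_i$ then equal the same positive definite matrix $\bar S^{-1}$. Using $\underline\upsilon>M$ degrees of freedom only replaces $T$ by $T+\underline\upsilon-M$ in (3.3).

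## 4 MFVB Approximation Error

For a standard normal vector $g$ in $\mathbb R^n$, put
$$\lambda_n(T)=\frac{E|g|^T}{E|g_1|^T}=\frac{\sqrt\pi\,\Gamma(\frac{T+n}2)}{\Gamma(\frac n2)\,\Gamma(\frac{T+1}2)}.$$
With $\Gamma_M$ denoting the multivariate gamma function, define
$$K(M,T)=\sum_{n=1}^M\ln\lambda_n(T)=\ln\frac{\Gamma_M(\frac{T+M}2)}{\Gamma_M(\frac M2)}-M\ln\frac{\Gamma(\frac{T+1}2)}{\sqrt\pi}.\tag{4.1}$$
Stirling's formula gives $K(M,T)=\frac14M(M-1)\ln(T/M)+O(M^2)$ for $T\ge M$.

**Theorem 1 (arbitrary priors).** *Let $M\ge2$.*

*(i) For every $T\ge2$,*
$$\Delta(M,T)\le\frac{M(M-1)}4\ln T+CM^2\ln M.$$

*(ii) For fixed $M$, as $T\to\infty$,*
$$\Delta(M,T)=K(M,T)+o(1).$$

**Theorem 2 (centred Gaussian priors).** *Let $M\ge2$ and $T\ge3M$, and consider the model leading to (3.3).*

*(i) Let $\hat A$ be a global mode of (3.3). Under $q_i$, draw $a_i$ from its conditional distribution in (3.3) with the other rows fixed at $\hat A$, and draw $b_i$ from its posterior given $a_i$. Then*
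$$KL(q\|p)\le K(M,T)+CM^3/T.$$

*(ii) Under the natural conjugate prior, $KL^*$ depends only on $M$ and $T$, and*
$$|KL^*-K(M,T)|\le CM^3/T.$$
*In this case every optimal product gives the exact posterior mean of $A'A$.*

The conjugate posterior is invariant under rotations of $A$. MFVB must concentrate near one rotation, and it pays $\frac12\ln T$ for each of the $M(M-1)/2$ rotation angles. Theorem 1 says that no data set, prior or shock distribution is asymptotically worse, even by an additive constant.

The results also cover growing systems. For Gaussian priors, the ratio of the worst case to $K(M,T)$ tends to one whenever $M/T\to0$. For arbitrary priors, the worst case has order $M^2\ln T$ when $T\to\infty$ and $T\ge M^{1+c}$ for a fixed $c>0$. None of the bounds involves the number of lags.

Linear restrictions reduce the bounds. Suppose that $a_i$ is confined to a subspace $\mathcal S_i$. Let $r_k$ be the largest value of
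$$\dim\big(\mathcal S_k+\operatorname{span}(a_1,\dots,a_{k-1})\big)-(k-1)$$
over linearly independent $a_j\in\mathcal S_j$, $j<k$. Without restrictions, $r_k=M-k+1$.

**Theorem 3 (linear restrictions).** *For $M,T\ge2$, every posterior (3.2) with these restrictions satisfies*
$$KL^*\le\frac12\sum_{k=1}^M(r_k-1)\ln T+CM^2\ln M.$$
*For fixed $M$ it also satisfies $KL^*\le\sum_k\ln\lambda_{r_k}(T)+o(1)$ as $T\to\infty$, uniformly over data and priors. In the setting of Theorem 2, this $o(1)$ can be replaced by $CM^3/T$.*

The equations may be numbered so as to minimize the bound. A recursive system has $r_k=1$ for all $k$, and the main term vanishes. If each equation contains at most two contemporaneous variables, the main term is at most $\frac12(M-1)\ln T$. We do not claim sharpness for every pattern of restrictions.

***Marginal Likelihoods and Posterior Probabilities.*** Theorem 1 gives a data-free bracket,
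$$\sup_q\ln\underline{ML}(q)\le\ln ML\le\sup_q\ln\underline{ML}(q)+\Delta(M,T).$$
By the data processing inequality, an optimal $q$ also satisfies
$$q(F)\le\frac{\Delta(M,T)+\ln2}{\ln(1/p(F))}$$
for every event with $0<p(F)<1$. For example, let $F$ be a set of parameters that produce poor forecasts. If $p(F)\le e^{-cT}$ and $T\ge M$, then $q(F)\le CM^2\ln T/(cT)$.

***Additional Variational Factors.*** Practical algorithms give separate factors to volatilities, common shrinkage parameters or reduced-form coefficients. Call these $\kappa$, and suppose that the joint density is proportional to $|\det A|^T\pi(\kappa)\prod_if_i(\theta_i,\kappa)$.

Fix $q(\kappa)$. Whenever the following expectations are finite and the density is normalizable, the best joint factor for $\theta$ is
$$\tilde p(\theta)\propto|\det A|^T\prod_i\exp\{E_{q(\kappa)}\ln f_i(\theta_i,\kappa)\}.$$
Any other factor $q(\theta)$ adds exactly $KL(q\|\tilde p)$ to the divergence. Since $\tilde p$ has the form (3.2), optimally separating the equations adds at most $\Delta(M,T)$ to the error already made.

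***The Reduced-Form Factorization.*** No prior-free bound exists for separating the coefficients from the precision. Take one equation with intercept $\beta$, an independent gamma prior on the precision $\omega$, and data $y_t\equiv0$. Given $\beta$, the variable $\omega s(\beta)$ has a fixed gamma distribution, where $s(\beta)=(\underline S+T\beta^2)/2$.

A proper prior on $\beta>0$ can make the posterior of $x=\ln s(\beta)$ uniform on an interval of any length $L$. With $z=\ln\omega$, the posterior density is then $f(x+z)/L$, where $f$ is a log-gamma density. Put $c=\int\sqrt f<\infty$. Every product with finite divergence satisfies
$$KL(q\|p)=\ln\frac L{c^2}+E_q\ln\frac{c\,q_1(x)}{\sqrt{f(x+z)}}+E_q\ln\frac{c\,q_2(z)}{\sqrt{f(x+z)}}\ge\ln\frac L{c^2},$$
because both expectations are averages of KL divergences. The right side is unbounded in $L$.

## 5 Conclusion

For structural VARs with a constant contemporaneous matrix and independence across equations, the optimal cost of separating the equations is bounded in terms of $M$ and $T$ alone. For fixed $M$ and large $T$, the natural conjugate model gives the worst case over all priors and data. Among centred Gaussian priors it does so to leading order whenever $M/T\to0$.

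The results concern the global optimum, which coordinate ascent need not find. The absolute constants have not been optimized, and the proof of Theorem 1(ii) gives no rate of convergence.

## Appendix A: Derivation of an Upper Bound for the Marginal Likelihood

We first reduce the problem to the rows of $A$. Restrict each $\theta_i$ to a set on which $a_i$ is bounded and $\ell_i\pi_i$ is finite. For $q$ supported on the product of these sets, the restriction changes $KL(q\|p)$ by the logarithm of that product's posterior probability. This tends to zero as the sets increase.

For upper bounds, we may therefore assume that the image $\mu_i$ of $\ell_i\pi_i$ under $\theta_i\mapsto a_i$ is finite and has a finite $T$-th moment. Gaussian $\mu_i$ need no truncation. The posterior of $A$ is
$$P(dA)=Z^{-1}|\det A|^T\prod_i\mu_i(da_i).$$
If $Q_i$ has density $f_i$ with respect to $\mu_i$, then $q_i=f_i(a_i)\ell_i\pi_i$ satisfies $KL(q\|p)=KL(Q\|P)$. Together with data processing, this shows that $p$ and $P$ have the same $KL^*$.

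For a finite measure $\mu$ on $\mathbb R^n$ with finite $T$-th moment, let $\mathcal Z(\mu)$ be the symmetric compact convex set with support function
$$h_\mu(\xi)=\Big(\int|\langle a,\xi\rangle|^T\mu(da)\Big)^{1/T}.$$
This is the $L_T$-centroid body (Lutwak and Zhang, 1997). It is the unit ball of a norm $\|\cdot\|_\mu$ on the span of the support of $\mu$. Define
$$\Lambda_n(T)=\sup_\mu\int\|a\|_\mu^T\,\mu(da).$$
The integral is unchanged by invertible linear maps and by multiplying $\mu$ by a constant. For a centred Gaussian measure of rank $n$, it equals $\lambda_n(T)$. Both $\Lambda_n$ and $\lambda_n$ are nondecreasing in $n$, and both equal one for $n=1$.

Write $\mathcal Z_i=\mathcal Z(\mu_i)$ and
$$R=\max\{|\det(x_1,\dots,x_M)|:x_i\in\mathcal Z_i\}.$$

**Lemma 1.** *We have $Z\le R^T\prod_k\Lambda_{r_k}(T)$. If the $\mu_i$ are multiples of centred Gaussian measures, then $Z\le R^T\prod_k\lambda_{r_k}(T)$.*

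*Proof.* Let
$$R_k(a_1,\dots,a_k)=\max_{x_j\in\mathcal Z_j,\ j>k}|\det(a_1,\dots,a_k,x_{k+1},\dots,x_M)|.$$
Then $R_0=R$ and $R_M=|\det A|$. Fix $a_j\in\mathcal S_j$ for $j<k$. If these vectors are dependent, then $R_k=0$.

Otherwise, let $\Pi$ project onto their orthogonal complement, and let $\nu$ be the image of $\mu_k$ under $\Pi$. Then $\mathcal Z(\nu)=\Pi\mathcal Z_k$, and this set has dimension at most $r_k$. As a function of $a_k$, $R_k$ is a seminorm that depends only on $\Pi a_k$ and is at most $R_{k-1}$ on $\mathcal Z_k$. Hence $R_k\le R_{k-1}\|\Pi a_k\|_\nu$, and
$$\int R_k^T\,\mu_k(da_k)\le\Lambda_{r_k}(T)R_{k-1}^T.$$
Apply this for $k=M,\dots,1$. In the Gaussian case $\nu$ is Gaussian, so $\lambda_{r_k}$ may replace $\Lambda_{r_k}$. ∎

**Lemma 2.** *(i) For $T\ge2$, $\Lambda_n(T)\le C^nT^{(n-1)/2}$. (ii) For fixed $n$, $\Lambda_n(T)/\lambda_n(T)\to1$ as $T\to\infty$.*

Latała and Nayar (2019) studied $\Lambda_n(T)$ and asked whether it equals $\lambda_n(T)$. Their bound grows like $T^{n-1}$ for fixed $n$, which would double our leading term. We therefore derive the two estimates that we need.

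*Proof of (i).* We use the following theorem of Naszódi et al. (2020). If a convex body $\mathcal C\subset\mathbb R^n$ has centroid zero and $0<\epsilon<1/2$, then some polytope with at most $C^n\epsilon^{-(n-1)/2}$ vertices lies between $(1-\epsilon)\mathcal C$ and $\mathcal C$.

We may assume that the support of $\mu$ spans $\mathbb R^n$. Take $\mathcal C=\{h_\mu\le1\}$ and $\epsilon=1/(2T)$, and call the vertices $\xi_j$. Then
$$\|a\|_\mu^T\le(1-\epsilon)^{-T}\max_j|\langle a,\xi_j\rangle|^T\le2\sum_j|\langle a,\xi_j\rangle|^T.$$
Each term in the sum has integral at most one. ∎

## Appendix B: Derivation of Lemma 2(ii)

We use the parametrization of monotone sets due to Minty (1962) and Moreau (1965). Pairs of dual boundary points are also central in Kuperberg (2008), and the last step parallels the bounds on affine surface area in Lutwak (1996).

**Step 1: normalization.** Fix $n\ge2$ and let $v_n$ be the volume of the unit ball. Since $\lambda_n(T)(2\pi/T)^{(n-1)/2}\to nv_n/2$ and $\Lambda_n\ge\lambda_n$, it suffices to prove
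$$s_*:=\limsup_{T\to\infty}\Lambda_n(T)(2\pi/T)^{(n-1)/2}\le nv_n/2.$$

Choose $T=T_j\to\infty$ and measures $\mu$ whose integrals $s_j=\int\|a\|_\mu^Td\mu$ realize this limit. By part (i), $s_*$ is finite and the supports eventually span $\mathbb R^n$. By John's theorem and Blaschke's selection theorem, we may assume that $\mathcal C_j=\mathcal Z(\mu)$ converges to a symmetric convex body $\mathcal C$.

Let $\sigma_j$ be the symmetrized image of $\|a\|_\mu^T\mu(da)$ under $a\mapsto a/\|a\|_\mu$. It has mass $s_j$. Writing $\mathcal C_j^\circ$ for the polar body, we have
$$\int\langle x,\xi\rangle_+^T\,\sigma_j(dx)=\tfrac12\qquad(\xi\in\partial\mathcal C_j^\circ).\tag{B.1}$$
For $x\in\partial\mathcal C_j$, choose measurably $\xi(x)\in\partial\mathcal C_j^\circ$ with $\langle x,\xi(x)\rangle=1$.

Fix $\eta\in(0,1)$ and put $\tau=(1+\eta)T$. Let $m_j$ be the image of
$$2(2\pi/\tau)^{(n-1)/2}\,\sigma_j(dx)\,dr,\qquad 1\le r\le1+\eta,$$
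under $(x,r)\mapsto z=(X,\Xi)=(rx,r\xi(x))$. The masses and supports of the $m_j$ are bounded, so a subsequence converges weakly to a measure $m$. Its mass is
$$2\eta(1+\eta)^{-(n-1)/2}s_*.\tag{B.2}$$

**Step 2: a kernel inequality.** For two such points $z,\tilde z$, put $t=\langle x,\xi(\tilde x)\rangle\le1$ and
$$J(z,\tilde z)=\tfrac12r^2+\tfrac12\tilde r^2-\langle X,\tilde\Xi\rangle\ge\tfrac12(r-\tilde r)^2+1-t.$$
Considering separately $t\ge1/(1+\eta)$ and $t<1/(1+\eta)$ gives $e^{-\tau(1-t)}\le t_+^T+e^{-\eta T}$. Since $s_j$ grows only polynomially in $T$, (B.1) yields
$$(\tau/2\pi)^{n/2}\int e^{-\tau J(z,\tilde z)}m_j(dz)\le1+o(1),\tag{B.3}$$
uniformly in $\tilde z$.

For positive definite $G$, let $w_G(z)=\frac12(GX+G^{-1}\Xi)$. Then
$$J(z,\tilde z)+J(\tilde z,z)=\langle X-\tilde X,\Xi-\tilde\Xi\rangle\le|w_G(z)-w_G(\tilde z)|^2.$$
Let $\rho_j$ and $\rho$ be the images of $m_j$ and $m$ under $w_G$. Let $\gamma_j$ be the $\mathcal N(0,I/(2\tau))$ density, and let $\phi\ge0$ be continuous with compact support. Then
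$$\begin{aligned}
\|\gamma_j*(\phi\rho_j)\|_2^2
&\le\Big(\frac\tau{2\pi}\Big)^{n/2}\iint\phi(w_G(z))\phi(w_G(\tilde z))\,e^{-\tau[J(z,\tilde z)+J(\tilde z,z)]/2}\,dm_j\,dm_j\\
&\le(1+o(1))\int\phi^2d\rho_j.
\end{aligned}$$
The second line uses the Cauchy–Schwarz inequality and (B.3).

Now $\gamma_j*(\phi\rho_j)$ converges weakly to $\phi\rho$. By weak lower semicontinuity of the $L^2$ norm, $\rho$ has a density $f$ with $\int\phi^2f^2\le\int\phi^2f$ for every such $\phi$. Thus $f\le1$. For every $G$, the image of $m$ under $w_G$ is therefore dominated by Lebesgue measure.

**Step 3: the total mass.** The measure $m$ is supported on pairs satisfying
$$\|X\|_{\mathcal C}=\|\Xi\|_{\mathcal C^\circ}=r\in[1,1+\eta],\qquad\langle X,\Xi\rangle=r^2.$$
These pairs lie in the graph of the subdifferential of $\frac12\|\cdot\|_{\mathcal C}^2$. By the Minty–Moreau theorem, $v=X+\Xi$ parametrizes that graph, and $X(v)$ and $\Xi(v)$ are 1-Lipschitz gradients of convex functions. Their derivatives $S(v)$ and $I-S(v)$ are symmetric and positive semidefinite almost everywhere.

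Regard $m$ as a measure in $v$, with compact support $F$. Step 2 and the area formula give, for every compact $F_0\subset F$,
$$m(F_0)\le\operatorname{vol}(w_G(F_0))\le\int_{F_0}\big|\det\tfrac12\big(GS+G^{-1}(I-S)\big)\big|\,dv.$$
So $m$ has a density bounded by the infimum of the integrand over a countable dense set of $G$. By continuity, this is the infimum over all $G$. Optimizing over matrices that commute with $S(v)$ bounds it by $\sqrt{\det S\,\det(I-S)}$.

Convex functions are differentiable almost everywhere, so almost every value of $X$ or of $\Xi$ has only one preimage $v$. The Cauchy–Schwarz inequality and the area formula now give
$$m(F)\le\big((1+\eta)^n-1\big)\sqrt{\operatorname{vol}(\mathcal C)\operatorname{vol}(\mathcal C^\circ)}\le\big((1+\eta)^n-1\big)v_n.$$
The last step is the Blaschke–Santaló inequality. Comparing with (B.2) and letting $\eta\to0$ gives $s_*\le nv_n/2$. ∎

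## Appendix C: Derivation of the Upper Bounds for Arbitrary Priors

**Step 1: a first product approximation.** Lemma 1 shows that $R>0$. Apply a common linear map to the rows so that $R$ is attained at the coordinate vectors $e_1,\dots,e_M$. This changes neither $KL^*$ nor the $r_k$. Now $R=1$, so
$$\ln Z\le\sum_k\ln\Lambda_{r_k}(T),\qquad\ln(1+Z)\le CM^2\ln T.\tag{C.1}$$

Maximality in row $i$ gives $h_{\mu_i}(e_i)=1$. Hence $\bar Q_i=|a_{ii}|^T\mu_i$ is a probability measure. The support function is differentiable at $e_i$, and its gradient there is the maximizing point $e_i$.

Write $u_i=a_i/a_{ii}$ and $D=\det(u_1,\dots,u_M)$, and let $E$ denote expectation under $\bar Q=\bigotimes_i\bar Q_i$. The gradient identity reads $Eu_i=e_i$. Consequently
$$ED=1,\qquad E|D|^T\le Z.$$

The measure $\bar Q$ may put mass on singular matrices, so we condition it on a *box* $\mathcal B=\{u_i\in F_i\text{ for all }i\}$. Conditioning on a box preserves independence. If $w=\bar Q(\mathcal B)>0$ and $D\ne0$ almost surely on $\mathcal B$, the conditional measure has density $Z/(w|D|^T)$ on $\mathcal B$ with respect to $P$. Thus
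$$KL^*\le KL\big(\bar Q(\cdot\mid\mathcal B)\,\|\,P\big)=\ln Z-\ln w-TE(\ln|D|\mid\mathcal B).\tag{C.2}$$

We need three estimates. First, Hölder's inequality shows that $\bar Q(u_i\in F_i)^{1/T}E(u_i\mid u_i\in F_i)$ belongs to $\mathcal Z_i$. Since $R=1$, every box satisfies
$$|E(D\mid\mathcal B)|\le w^{-1/T}.\tag{C.3}$$

Second, put $\delta=E|D-1|$. Then $\delta=2E(D-1)_+\le2\{(1+Z)^{1/T}-1\}$. Hence $\delta_*=\min(1,\delta)$ satisfies
$$T\delta_*\le4\ln(1+Z)\le CM^2\ln T.\tag{C.4}$$

Third, let $W_i=\{E[\zeta(u_i)u_i]:|\zeta|\le1\}$. This set has support function $E|\langle u_i,\xi\rangle|$. Let $|\cdot|_i$ be the norm with unit ball $W_i$ on the span of the support of $u_i$. Since $u_{ii}=1$, we have $|u_i|_i\ge1$.

An Auerbach basis gives $|u|_i\le\sum_j|\langle u,\xi_j\rangle|$, with at most $M$ terms and $E|\langle u_i,\xi_j\rangle|=1$. Thus $E|u_i|_i\le M$. Moreover, for a multilinear form $g$, a set $S$ of rows and vectors $h_i\in W_i$, independence gives
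$$|g(h_S,u_{S^c})|\le E\big(|g(u)|\,\big|\,u_{S^c}\big).\tag{C.5}$$
We use this for $g=\det$ and for $g=\det-\prod_iu_{ii}$. Their values at the random rows are $D$ and $D-1$.

**Step 2: a small box, for every $T\ge2$.** Put $\rho=1/\{4M^2\max(1,T\delta_*)\}$. For each $i$ and $k\ge0$, partition the shell
$$\{u_i:u_{ii}=1,\ 2^k\le|u_i|_i<2^{k+1}\}$$
into at most $N=(1+8/\rho)^M$ cells of diameter at most $\rho2^k$. This is possible by the usual volume bound for covering numbers. Products of cells form a countable partition into boxes.

Let $Y$ be the infimum of $|D|$ over the box containing $u$. For $\tilde u$ in that box, multilinear expansion and (C.5) give
$$|D(\tilde u)-D(u)|\le\sum_{S\ne\emptyset}\Big(\prod_{i\in S}\rho|u_i|_i\Big)E\big(|g|\,\big|\,u_{S^c}\big)$$
for either choice of $g$. The right side has expectation at most $\epsilon E|g|$, where $\epsilon=(1+\rho M)^M-1\le2\rho M^2$. Since $E|D|\ge1$,
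$$EY\ge E|D|-\epsilon\min(E|D|,\delta)\ge1-\epsilon\delta_*\ge1-\frac1{2T}.$$

In each row, shell $k$ has probability $p_k\le M2^{-k}$. By Hölder's inequality and monotonicity of power means, the cell probabilities $w_c$ in that row satisfy
$$\Big(\sum_cw_c^{1-1/T}\Big)^T\le N\Big(\sum_kp_k^{1-1/T}\Big)^T\le N\Big(\sum_k\sqrt{p_k}\Big)^2\le12MN.$$
Writing $EY=\sum_{\mathcal B}w^{1-1/T}(w^{1/T}Y)$, we conclude that
$$\sup_{\mathcal B}wY^T\ge\tfrac12(12MN)^{-M}.$$
Equations (C.2) and (C.4) therefore give
$$KL^*\le\ln Z+CM^2\ln(M\ln T).\tag{C.6}$$

**Step 3: a large box, for large $T$.** Suppose that $T\ge\max\{C_0,(2M^2)^{4M}\}$, where $C_0$ is a sufficiently large absolute constant. Put $L=T^{1/(4M)}$, so that $2M^2\le L\le T^{1/8}$. By (C.4), $\delta\le CT^{-7/8}\ln T$.

Take $\mathcal B=\{|u_i|_i\le L\text{ for all }i\}$. Markov's inequality gives $w\ge1-M^2/L\ge1/2$. On $\mathcal B$, (C.5) gives
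$$|D-1|\le L^M\delta\le CT^{-5/8}\ln T\le\tfrac12.$$

Split the complement of $\mathcal B$ according to the first row that violates its bound. This gives $M$ boxes, with probabilities $w_k\le M/L$. From $ED=1$ and (C.3),
$$w\{1-E(D\mid\mathcal B)\}\le\sum_k\big(w_k^{1-1/T}-w_k\big)\le\frac2T\sum_k\sqrt{w_k}\le\frac{2M^{3/2}}{T\sqrt L}.$$
The middle inequality uses convexity of $s\mapsto w_k^{-s}$ on $[0,1/2]$.

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, (C.2) yields
$$KL^*\le\ln Z+\frac{2M^2}L+\frac{4M^{3/2}}{\sqrt L}+CT^{-1/4}\ln^2T.\tag{C.7}$$

**Step 4: conclusion.** The remainder in (C.7) is at most $C\sqrt M$, and it tends to zero for fixed $M$. When Step 3 does not apply, $\ln T\le CM^2$, so the remainder in (C.6) is at most $CM^2\ln M$.

Combining these facts with (C.1) and Lemma 2 proves the first two assertions of Theorem 3. Taking $r_k=M-k+1$ proves Theorem 1(i) and the upper bound in Theorem 1(ii). The matching lower bound is derived in Appendix E. ∎

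## Appendix D: Derivation of Theorem 2(i)

Rescale the mass of $\mu_i$ so that $h_{\mu_i}(\xi)=(\xi'V_i\xi)^{1/2}$. Maximizing (3.3) over the length of each row shows that $\hat A/\sqrt T$ attains $R$. Normalize this maximizer to the identity, as in Appendix C.

Then $\bar Q$ is the product of the conditional distributions in the theorem. Lemma 1 gives $\ln Z\le\sum_k\ln\lambda_{r_k}(T)$. By (C.2), applied to the whole space, it remains to show that
$$-E\ln|D|\le CM^3/T^2.\tag{D.1}$$

The gradient identity gives $V_ie_i=e_i$. Under $\bar Q_i$ we can therefore write $a_i=g_ie_i+n_i$, where $g_i$ is symmetric, $g_i^2\sim\chi^2_{T+1}$, and $n_i\sim\mathcal N(0,V_i-e_ie_i')$ is independent of $g_i$. This is the decomposition used by Waggoner and Zha (2003).

Let $N_S$ be the principal submatrix, indexed by $S$, of the matrix with rows $n_i'$. Its diagonal is zero, so
$$D=1+\sum_{|S|\ge2}\frac{\det N_S}{\prod_{i\in S}g_i}.$$
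The terms are orthogonal because the $g_i$ are independent and symmetric.

The covariance ellipsoid of $n_i$ lies in $\mathcal Z_i$. Choose rows from these ellipsoids for $i\in S$, and complete them with $e_j$ for $j\notin S$. The resulting determinant has modulus at most $R=1$. Lemma 1, in dimension $|S|$ and with exponent 2, thus gives $E(\det N_S)^2\le|S|!$, because $\lambda_n(2)=n$. Since $Eg_i^{-2}=1/(T-1)$ and $T\ge3M$,
$$\operatorname{Var}D\le\sum_{k\ge2}\Big(\frac M{T-1}\Big)^k\le\frac{CM^2}{T^2}.$$

We also use the elementary bound
$$E\ln|1+y|\ge-C\min(s^2,1),\qquad y\sim\mathcal N(0,s^2).\tag{D.2}$$
For $s\ge1$, it follows from boundedness of the density. For $s<1$, use symmetry and $\ln(1+y)\ge y-y^2$ on $[-1/2,1/2]$. On $[-2,-1/2]$ the density is at most $Cs^2$ and the logarithm is integrable. Elsewhere the logarithm is nonnegative.

Consider the martingale $D_k=\det(u_1,\dots,u_k,e_{k+1},\dots,e_M)$, with $D_0=1$. Given $u_1,\dots,u_{k-1}$ and $g_k$, its increment is centred normal, with some variance $s_k^2$. In particular, $D_k\ne0$ almost surely, and $\sum_kEs_k^2=\operatorname{Var}D$. By (D.2) and Chebyshev's inequality,
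$$-E\ln|D|\le C\sum_kE\min\Big(\frac{s_k^2}{D_{k-1}^2},1\Big)\le C\sum_k\big\{4Es_k^2+\bar Q(|D_{k-1}|<\tfrac12)\big\}\le CM\operatorname{Var}D.$$
This proves (D.1), and hence Theorem 2(i) and the last assertion of Theorem 3. ∎

## Appendix E: Derivation of Theorem 2(ii)

**Step 1: reduction to the sphere.** A linear change of variables gives $V_i=I$, so $KL^*$ depends only on $M$ and $T$. Under $P$, the squared row lengths are independent $\chi^2_{T+M}$ variables, independent of the directions $v_i=a_i/|a_i|$. By the chain rule for KL divergence, an optimal product has the same property.

We may therefore replace each $\mu_i$ by the uniform distribution $\sigma$ on the unit sphere. Gram–Schmidt orthogonalization of a Gaussian matrix gives
$$\ln Z=K(M,T)-M\ln\lambda_M(T).$$
We must bound from above
$$\mathcal L(Q)=TE_Q\ln|\det(v_1,\dots,v_M)|-\sum_iKL(Q_i\|\sigma).$$
This functional is upper semicontinuous on the weakly compact set of product measures, and it is finite at the uniform measure. Let $Q$ be a maximizer, and put $H_i=E_Qv_iv_i'$.

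For positive definite $G$, the map $v\mapsto Gv/|Gv|$ has spherical Jacobian $\det G/|Gv|^M$. Applying it to every row changes $\mathcal L$ by
$$(T+M)\Big(\ln\det G-\sum_iE_Q\ln|Gv_i|\Big).$$
Differentiating at $G=I$ gives $\sum_iH_i=I$. Restoring the row lengths gives $E_QA'A=(T+M)I=E_PA'A$, which is the assertion about means.

**Step 2: the determinant term.** The matrices $X_i=v_iv_i'-H_i$ are independent and centred, and $\sum_iv_iv_i'=I+\sum_iX_i$. Put $\beta_i=E\operatorname{tr}X_i^2=1-\operatorname{tr}H_i^2$. Since $\operatorname{tr}H_i^3\le(\operatorname{tr}H_i^2)^{3/2}$,
$$E\operatorname{tr}X_i^3=1-3\operatorname{tr}H_i^2+2\operatorname{tr}H_i^3\le\beta_i^2.$$
Apply $\ln(1+y)\le y-y^2/2+y^3/3$ to the eigenvalues of $\sum_iX_i$. All mixed terms have mean zero, so
$$2E_Q\ln|\det(v_1,\dots,v_M)|\le-\sum_i\psi_i,\qquad\psi_i=\frac{\beta_i}2-\frac{\beta_i^2}3.\tag{E.1}$$

Fix a row and drop its index. Let $1-\epsilon$ be the largest eigenvalue of $H$, with unit eigenvector $\xi$. We have $\epsilon>0$ because $Q_i$ has a density. The inequalities
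$$\max\{\epsilon,2\epsilon(1-\epsilon)\}\le\beta\le\min(2\epsilon,1)$$
imply
$$\psi/\epsilon\ge\max(1/6,\,1-3\epsilon).\tag{E.2}$$

**Step 3: the entropy term.** Put $\alpha=(M-1)/2$ and $c_M=\Gamma(M/2)/\sqrt\pi$. The variable $b=1-\langle v,\xi\rangle^2$ has mean $\epsilon$ under $Q_i$, and it is $\mathrm{Beta}(\alpha,1/2)$ under $\sigma$. If $f$ is the gamma density with shape $\alpha$ and mean $\epsilon$, then
$$E_\sigma e^{-\alpha b/\epsilon}=c_M(\epsilon/\alpha)^\alpha\int_0^1(1-x)^{-1/2}f(x)\,dx.$$

On $[0,1/2]$, use $(1-x)^{-1/2}\le1+x$. On $[1/2,1]$, use $x^2f(x)\le(\alpha+1)\epsilon$, which follows from $y^{\alpha+1}e^{-y}\le\Gamma(\alpha+2)$. The integral is thus at most
$$1+\epsilon+4\sqrt2(\alpha+1)\epsilon\le1+20\alpha\epsilon.$$
The Gibbs variational inequality now gives
$$-KL(Q_i\|\sigma)\le\alpha+\alpha\ln(\epsilon/\alpha)+\ln c_M+20\alpha\epsilon.$$

**Step 4: conclusion.** The digamma function lies below the logarithm, so $\ln\lambda_M(T)\le\alpha\ln\{(T+M)/2\}-\ln c_M$. With $y=T\epsilon/(2\alpha)$, we obtain
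$$-\frac T2\psi-KL(Q_i\|\sigma)+\ln\lambda_M(T)\le\alpha\Big[1+\ln y-\frac{y\psi}\epsilon+20\epsilon\Big]+\frac{\alpha M}T.$$
If $y\ge200$, the bracket is negative by (E.2). If $y<200$, then $\epsilon\le200M/T$, and (E.2) bounds the bracket by $620\epsilon$. In both cases the right side is at most $CM^2/T$.

Summing over the rows and using (E.1) gives
$$\mathcal L(Q)\le-M\ln\lambda_M(T)+CM^3/T.$$
Therefore $KL^*=\ln Z-\mathcal L(Q)\ge K(M,T)-CM^3/T$. Together with Theorem 2(i), this proves Theorem 2(ii). It also gives the lower bound in Theorem 1(ii). ∎
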